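# Control Limits for Robust Remanufacturing Planning with Non-Rectangular Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when to remanufacture or scrap a deteriorating unit whose transition probabilities are ambiguous. Zhu, Xiang, Zhao and Shi proved that a control-limit policy is optimal for certain rectangular ambiguity sets under stochastic ordering assumptions. We keep their model, in which deterioration is irreversible, rewards fall with wear, and the remanufacturing cost and salvage value are constant. A *life* is the operating phase that ends in a remanufacturing or in scrapping.

If the ambiguity set is a product over lives, a control-limit policy is optimal for a new unit among all randomized history-dependent policies. The set for each life is arbitrary, and no failure-rate assumption is needed. No coarser product structure guarantees this conclusion.

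We then allow coupling between lives, assuming that later lives are no better than earlier ones. If the set of discounted occupation laws is convex, a control-limit policy secures half of a new unit's optimal worst-case surplus over salvage, and one half is sharp. Without convexity it secures the fraction $2/(\sqrt H+3)$, where $H$ is the discounted number of productive lives. This is asymptotically sharp.

## 1 Introduction

Remanufacturing returns a worn unit to service and recovers much of the value embodied in it. Its timing depends on a deterioration law that usually has to be estimated from few observations. Zhu et al. (2021) therefore formulate the problem as a robust Markov decision process (MDP). Their main result (Theorem 1, and Theorem 3 for interval sets) is that a *control-limit policy* is optimal. The unit runs until its condition reaches a limit. It is then remanufactured, unless it has already been remanufactured a prescribed number of times, in which case it is scrapped.

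That result assumes increasing failure rate (IFR) matrices and special families of ambiguity sets. It also assumes rectangularity, meaning that each row of each transition matrix varies independently of the others. An estimated matrix need not be IFR. Rectangularity excludes a joint error budget across conditions, as well as models that extrapolate the matrices of remanufactured units from that of a new unit.

This paper determines how much of the control-limit theorem survives without these assumptions. Throughout, rewards are non-increasing in the condition, and the remanufacturing cost and salvage value are constant. There are three contributions.

- **Exact optimality.** For irreversible deterioration, independence *between lives* suffices for a control-limit policy to be optimal for a new unit. Within a life, the ambiguity set need not be rectangular, convex, closed or IFR. We give a formula for the limits and prove strong duality (Theorem 1).
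- **Necessity.** Coupling any two rows from different lives, other than those of the absorbing worst condition, can make every control-limit policy arbitrarily poor (Theorem 2).
- **Sharp guarantees without rectangularity.** For irreversible deterioration with lives that worsen over time, we bound the loss of control-limit policies under arbitrary coupling and give matching instances (Theorems 3 and 4).

The table lists the fraction of a new unit's optimal worst-case surplus that some control-limit policy always secures under irreversible deterioration. The terms are defined in Section 3.

| Ambiguity set | Guaranteed fraction |
|---|---|
| Product over lives | $1$ |
| Coupled, ordered, occupation-convex | $1/2$, sharp |
| Coupled, ordered | $2/(\sqrt H+3)$, sharp as $H\to\infty$ |
| Coupled, not ordered | $0$, even if occupation-convex |

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the structural results, Section 5 gives the matching instances, and Section 6 concludes. Proofs are in the Appendix.

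## 2 Literature Review

The results draw on two lines of work, one on remanufacturing and replacement and one on sequential decisions under ambiguity.

### 2.1 Remanufacturing Planning

The closest work is Zhu et al. (2021), whose model is related to the imperfect-repair model of Kurt and Kharoufeh (2010). A journal version appeared as Zhu et al. (2023). To our knowledge it treats $\phi$-divergence and Kantorovich balls, still in the rectangular setting. We did not have its full text, so our theorem numbers and comparisons refer to the 2021 version. Shahri Majarshin et al. (2025) study robust replacement with likelihood and Kullback–Leibler (KL) sets.

For a known deterioration law, the optimality of a one-step look-ahead rule under monotone wear is classical (Derman and Sacks, 1960; Chow et al., 1971; Aven and Bergman, 1986). Proposition 1 below is that argument, and we do not claim it as new. We use the fact that the resulting rule depends on the law only through the value of stopping.

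### 2.2 Sequential Decision-Making with Parameter Uncertainty

Robust dynamic programming rests on rectangularity (Iyengar, 2005; Nilim and El Ghaoui, 2005). Without it, optimal policies may need memory and policy evaluation is NP-hard (Wiesemann et al., 2013). Deciding whether a given value can be guaranteed is even undecidable (Suilen and Pérez, 2026).

Factor models permit some coupling (Goyal and Grand-Clément, 2023), and threshold results are known for them (Grand-Clément et al., 2023). However, Grand-Clément et al. (2024) show that the non-rectangular models compatible with dynamic programming are equivalent to rectangular ones. Example 1 shows that our sets need not be. Benyamine et al. (2026) prove that, for compact convex sets, rectangularity is necessary if a policy optimal for all initial distributions is to exist for all rewards and discount factors. Our results concern monotone rewards and a known initial state, so there is no conflict.

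Our recursion over lives resembles that of the robust seller of Kleer and van Leeuwaarden (2022), who faces independent offers. The proof of Theorem 3 borrows the single-threshold method of prophet inequalities, which splits a payoff into a threshold and an excess (Samuel-Cahn, 1984; Kleinberg and Weinberg, 2012). The added difficulty here is that each life has a cost, and one deterministic number of lives must serve every kernel.

## 3 Robust Remanufacturing Planning Problem

The state $(s,k)$ consists of a condition $s\in\{0,\dots,S\}$, where $S\ge1$ and larger is worse, and the number $k\in\{0,1,\dots\}$ of completed remanufacturings. The states with a given $k$ form *life $k$*. A *kernel* $P=(P_k)_{k\ge0}$ assigns a stochastic matrix to each life. The discount factor is $\beta\in(0,1)$. There are three actions:

- *Waiting* earns $r(s,k)$ and moves the condition according to $P_k$.
- *Remanufacturing* costs $c_r$ and leads to $(0,k+1)$ one period later.
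- *Scrapping* earns $c_s$ and ends the process.

We measure performance by the *surplus*, which is the expected discounted reward minus $c_s$. For any scrapping time $\sigma\le\infty$ we have $c_s=\sum_{t<\sigma}\beta^t(1-\beta)c_s+\beta^\sigma c_s$. The surplus is therefore the reward in a model with zero salvage value, waiting reward $\rho$ and remanufacturing cost $c$, where
$$\rho(s,k)=r(s,k)-(1-\beta)c_s,\qquad c=c_r+(1-\beta)c_s .$$

The following assumption holds throughout.

**Assumption 1.** The reward $r(s,k)$ is non-increasing in $s$, $\sup_k r(0,k)<\infty$, and $c\ge0$.

A policy $\pi$ may be randomized and history-dependent. Its surplus from $(s,k)$ under $P$ is $J(\pi,P;s,k)$, and $V^P(s,k)=\sup_\pi J(\pi,P;s,k)$. Nature chooses one kernel from a nonempty ambiguity set $\mathcal U$ and keeps it fixed.

A *control-limit policy* has limits $\zeta_k\in\{0,\dots,S+1\}$ and a last life $k^*\le\infty$. It waits if $s<\zeta_k$. Otherwise it remanufactures if $k<k^*$ and scraps if $k\ge k^*$. The value $k^*=\infty$ is needed, for example, when all lives are identical and remanufacturing is profitable.

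For a new unit, define
$$v_{\rm CL}=\sup_{\pi\text{ control-limit}}\ \inf_{P\in\mathcal U}J(\pi,P;0,0),\qquad v^*=\sup_\pi\inf_{P\in\mathcal U}J(\pi,P;0,0),\qquad \bar v=\inf_{P\in\mathcal U}V^P(0,0).$$
Then $0\le v_{\rm CL}\le v^*\le\bar v$. The last quantity is the worst-case surplus of a planner who is told the kernel.

### 3.1 Classes of Ambiguity Sets

The *occupation law* of life $k$ is the probability vector
$$\mu_k^P(s)=(1-\beta)\sum_{t\ge0}\beta^tP_k^t(0,s).$$

**Definition 1.**

(a) $\mathcal U$ is *irreversible* if every $P_k$ with $P\in\mathcal U$ is upper triangular.

(b) $\mathcal U$ is *occupation-convex* if $\{(\mu_k^P)_{k\ge0}:P\in\mathcal U\}$ is convex.

(c) An instance is *ordered* if $r(s,k)$ is non-increasing in $k$ and $\sum_{s\ge z}\mu^P_{k+1}(s)\ge\sum_{s\ge z}\mu^P_k(s)$ for all $z$, $k$ and $P\in\mathcal U$.

The inequalities in (c) hold if all lives share one unknown matrix. By induction on $t$, they also hold if every kernel in $\mathcal U$ satisfies Assumption 2 of Zhu et al. That assumption says that the rows of $P_k$ increase stochastically in $s$ (IFR) and in $k$.

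For an example of (b), take upper triangular estimates $\hat P_k$ and weights $N_k\ge0$. Consider the irreversible kernels that satisfy one budget shared by all lives:
$$\sum_{k,s}N_k\,\mu_k^P(s)\,{\rm KL}\big(P_k(s,\cdot)\,\|\,\hat P_k(s,\cdot)\big)\le\theta .$$
The flows $\mu_k^P(s)P_k(s,s')$ are characterized by linear constraints, and the budget is convex in them. The set is thus occupation-convex. It remains so when the linear inequalities in (c) are imposed.

## 4 Structure of the Optimal Robust Policy

We begin with a single life. Let $(X_t)$ be a Markov chain with matrix $Q$ and $X_0=s$. For $m\ge0$ define
$$\varphi_k(m;s,Q)=\sup_\tau\,\mathbb E\Big[\sum_{t<\tau}\beta^t\rho(X_t,k)+\beta^\tau m\Big],\qquad z_k(m)=\min\{s:\rho(s,k)\le(1-\beta)m\}.$$
Here $\tau\le\infty$ ranges over stopping times, and $z_k(m)=S+1$ if the set is empty. Put $B=\sup_k\rho(0,k)^+/(1-\beta)$.

**Proposition 1.**

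(a) The function $\varphi_k(m;s,Q)$ is non-decreasing and 1-Lipschitz in $m$, and lies between $m$ and $\max\{m,B\}$.

(b) If $Q(i,i')=0$ whenever $i'<z_k(m)\le i$, then it is optimal to stop the first time that $X_t\ge z_k(m)$, and
$$\varphi_k(m;s,Q)=m+\sum_{t\ge0}\beta^t\,\mathbb E\big(\rho(X_t,k)-(1-\beta)m\big)^+ .$$

(c) For every kernel, $0\le V^P\le B$ and $V^P(s,k)=\varphi_k(m_k^P;s,P_k)$, where $m_k^P=(\beta V^P(0,k+1)-c)^+$.

*Proof.* See Appendix A.1.

### 4.1 Remanufacturing Planning with Independent Lives

**Assumption 2.** $\mathcal U=\prod_k\mathcal U_k$, where $\mathcal U_k$ is a set of stochastic matrices. For each $k$, $Q\in\mathcal U_k$ and $z$, some $Q'\in\mathcal U_k$ has the same rows $0,\dots,z-1$ as $Q$ and satisfies $Q'(i,i')=0$ for $i'<z\le i$.

For irreversible sets the second sentence is automatic, with $Q'=Q$. It also admits sets that contain self-improving transitions. Examples are any product of row sets that contains an upper triangular estimate $\hat P_k$, and any ball
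$$\Big\{Q:\sum_sN_s\operatorname{dist}\big(Q(s,\cdot),\hat P_k(s,\cdot)\big)\le\theta_k\Big\}$$
with nonnegative weights and a nonnegative discrepancy that vanishes on equal arguments. In both cases, replace rows $z,\dots,S$ of $Q$ by those of $\hat P_k$.

Write $T_k(m;s)=\inf_{Q\in\mathcal U_k}\varphi_k(m;s,Q)$ and $T_k(m)=T_k(m;0)$, and consider the recursion
$$m_k=\big(\beta T_{k+1}(m_{k+1})-c\big)^+,\qquad k\ge0. \tag{1}$$
By Proposition 1(a), its right-hand side is a monotone $\beta$-contraction on bounded nonnegative sequences. It therefore has a unique solution $(m_k)$ in that class.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\pi^*$ wait in state $(s,k)$ exactly when $s<\zeta_k$, where
$$\zeta_k=z_k(m_k)=\min\{s:\ r(s,k)\le(1-\beta)(c_s+m_k)\}.$$
Otherwise let it remanufacture if $m_k>0$ and scrap if $m_k=0$.

(a) For every initial state $(s,k)$,
$$\inf_{P\in\mathcal U}J(\pi^*,P;s,k)=\sup_\pi\inf_{P\in\mathcal U}J(\pi,P;s,k)=\inf_{P\in\mathcal U}V^P(s,k)=T_k(m_k;s).$$

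(b) Let $k^*=\min\{k:m_k=0\}$, or $\infty$ if there is no such $k$. The control-limit policy $((\zeta_k),k^*)$ is optimal from every state with $k\le k^*$. In particular, $v_{\rm CL}=v^*=\bar v$. It is optimal from all states if the robust value of $(0,k)$ is non-increasing in $k$.

(c) If $T_{k+1}(m)\le T_k(m)$ for all $k$ and $m\ge0$, then that policy is optimal from all states, and $k^*=\min\{k:\beta T_{k+1}(0)\le c\}$.

*Proof.* See Appendix A.2.

The KL and interval sets of Zhu et al. satisfy Assumption 2, and their Propositions 2 and 3 give the monotonicity in (b) under their hypotheses. Theorem 1 thus contains their Theorems 1 and 3, with $k^*=\infty$ allowed. The next example shows that it does not reduce to the rectangular case.

**Example 1.** Let $S=2$, $\beta=1/2$ and $c_r=c_s=0$. Let $r(0,0)=r(1,0)=1$, and let all other rewards be $-1$. In life 0 the rows are $(0,x,1-x)$, $(0,1-x,x)$ and $(0,0,1)$, with $x\in[1/2,1]$. The robust value of a new unit is $\min_x\{1+x/(1+x)\}=4/3$. The robust Bellman equation lets the first two rows use different values of $x$ and returns $5/4$.

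#### 4.1.1 Solution Methodology

Suppose $\rho(0,k)\le0$ for all $k\ge n$, as happens for some $n$ when rewards decline linearly in $k$. Then $m_k=0$ for $k\ge n-1$, and (1) yields the policy after $n-1$ evaluations of the functions $T_k$. For irreversible sets, Proposition 1(b) gives
$$T_k(m)=\inf_{P\in\mathcal U}\sum_s\mu_k^P(s)\max\Big\{\frac{\rho(s,k)}{1-\beta},\,m\Big\}.$$
Each evaluation minimizes a linear function of one occupation law. We do not claim that this is computationally easy for every set $\mathcal U_k$.

### 4.2 Remanufacturing Planning with Coupled Lives

The product structure in Assumption 2 cannot be replaced by a coarser one.

**Theorem 2.** Fix $\varepsilon>0$ and states $(s,k)$ and $(s',k')$ with $s,s'<S$ and $k<k'$. There is an instance with $v_{\rm CL}<\varepsilon v^*$ in which rewards are non-increasing in both arguments, $\mathcal U$ is irreversible and occupation-convex, and only the rows of these two states are uncertain.

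Consequently, for a partition of the states with $s<S$ into blocks, the following are equivalent:

(i) For all data satisfying Assumption 1 and every irreversible $\mathcal U$ that is a product over the blocks, a control-limit policy is optimal for a new unit.

(ii) Each block lies within a single life.

*Proof.* See Appendix A.3.

In these instances a later life can be far better than an earlier one. We now exclude that possibility and allow any coupling. For an irreversible kernel and $\lambda\ge0$, put
$$f_k^P(\lambda)=\sum_s\mu_k^P(s)\Big(\frac{\rho(s,k)}{1-\beta}-\lambda\Big)^+=\varphi_k(\lambda;0,P_k)-\lambda .$$
In an ordered instance this is non-increasing in $k$. Let $\pi(\lambda,j)$ be the control-limit policy with limits $z_k(\lambda)$ and last life $j\le\infty$.

The next result bounds the informed planner's value from above and the value of $\pi(\lambda,j)$ from below. Both bounds use the same affine functions of the occupation laws.

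**Proposition 2.** Consider an irreversible, ordered instance and a target $\delta>c/\beta$. Set
$$\lambda=\beta\delta-c>0,\qquad d=\delta-\lambda>0,\qquad \eta_k^P=f_k^P(\lambda)-d,\qquad A_j^P=\sum_{k=0}^{j}\beta^k\eta_k^P .$$
Then for every $P\in\mathcal U$:

(a) $V^P(0,0)\le\delta+\sum_{k\ge0}\beta^k(\eta_k^P)^+$.

(b) For any $j\le\infty$, if $A_j^P\ge\lambda$ then $J(\pi(\lambda,j),P;0,0)\ge\delta$.

*Proof.* See Appendix A.4.

Choose $n\in\{1,2,\dots,\infty\}$ such that $\rho(0,k)\le0$ for all $k\ge n$, and define the discounted number of productive lives
$$H=\sum_{k<n}\beta^k\le\min\Big\{n,\frac1{1-\beta}\Big\}.$$

**Theorem 3.** Suppose Assumption 1 holds and the instance is irreversible and ordered. No product structure is assumed.

(a) If $\mathcal U$ is occupation-convex, then $v_{\rm CL}\ge\bar v/2\ge v^*/2$.

(b) In general, $v_{\rm CL}\ge\dfrac{2\bar v}{\sqrt H+3}\ge\dfrac{2v^*}{\sqrt H+3}$.

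Each bound is achieved by a policy $\pi(\lambda,j)$ with $\lambda\ge0$, whose limits are non-increasing in $k$.

*Proof.* See Appendix A.5.

In case (a), a deterministic policy that never learns secures half of what could be guaranteed with full knowledge of the kernel. Its guarantee can be verified by linear minimization over a convex set of occupation laws.

### 4.3 Sensitivity Analysis

Theorem 5(a) of Zhu et al. states that more ambiguity postpones remanufacturing, provided a certain worst-case self-transition probability is zero. The formula for $\zeta_k$ removes that proviso. It also shows that the scrapping limit does not depend on the ambiguity set.

**Corollary 1.** Consider two problems with the same rewards, costs and discount factor, both satisfying Assumptions 1 and 2, with $\mathcal U_k^1\subseteq\mathcal U_k^2$ for all $k$. The policies $\pi^*$ of Theorem 1 satisfy $\zeta_k^1\le\zeta_k^2$ for all $k$, and $k_2^*\le k_1^*$. In any life with $m_k^1=0$, both policies scrap at the limit $z_k(0)$.

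*Proof.* See Appendix A.6.

## 5 Worst-Case Instances

The bounds of Theorem 3 are sharp even against the smaller benchmark $v^*$.

**Theorem 4.** There are irreversible, ordered instances with $S=2$ and $r(S,0)<(1-\beta)c_s$, in which the rows of every kernel increase stochastically in both $s$ and $k$, as follows.

(a) For every $\varepsilon>0$, there is an occupation-convex instance with $v_{\rm CL}<(1/2+\varepsilon)v^*$.

(b) For every integer $n\ge2$, there are instances with two kernels and $H$ arbitrarily close to $n$ for which $v_{\rm CL}<2v^*/\sqrt n\le 2v^*/\sqrt H$.

*Proof.* See Appendix A.7.

In (a), the loss comes from the choice of limit: the planner must either keep or abandon a unit that earns a modest reward forever. In (b), it comes from the choice of $k^*$: one kernel rewards many remanufacturings slightly, while the other makes each of them a loss.

## 6 Conclusion and Future Work

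With irreversible deterioration and rewards that fall with wear, control limits are optimal for a new unit whenever ambiguity is independent across lives. Neither IFR nor rectangularity within a life is needed. When lives are coupled but ordered, control limits retain half of the optimal surplus for occupation-convex sets, and a fraction asymptotic to $2/\sqrt H$ in the worst case over all sets.

The exact fraction for a given finite $H$ remains open. So does the case of a remanufacturing cost or salvage value that depends on the condition, where the value of ending a life is no longer a single number.

## Appendix

### A.1 Proof of Proposition 1

(a) For each $\tau$, the expected payoff is affine in $m$ with slope $\mathbb E\beta^\tau\in[0,1]$. It is at most $\mathbb E[(1-\beta^\tau)B+\beta^\tau m]$, and $\tau=0$ gives $m$.

(b) On every path,
$$\sum_{t<\tau}\beta^t\rho(X_t,k)+\beta^\tau m=m+\sum_{t<\tau}\beta^t\big(\rho(X_t,k)-(1-\beta)m\big).$$
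The summands on the right are positive until the chain enters $\{i\ge z_k(m)\}$. The chain never leaves that set, so all later summands are nonpositive. Stopping on entry collects exactly the positive ones.

(c) Scrapping gives $V^P\ge0$, and $c\ge0$ gives $V^P\le B$. Rewards are bounded above, so $V^P$ satisfies the optimality equation (Puterman, 1994):
$$V^P(\cdot,k)=\max\{m_k^P,\ \rho(\cdot,k)+\beta P_kV^P(\cdot,k)\}.$$
For fixed $m_k^P$ this is the equation of a finite discounted stopping problem. Its unique solution is $\varphi_k(m_k^P;\cdot,P_k)$. ∎

### A.2 Proof of Theorem 1

Write $v_k=T_k(m_k)$, so that $m_k=(\beta v_{k+1}-c)^+$.

*Lower bound.* Let $\tau_k$ be the entry time into $\{i\ge\zeta_k\}$. Let $G_k(s,Q)$ be the expected payoff of $\tau_k$ in life $k$, from condition $s$, under $Q$ and with terminal reward $m_k$. It depends only on the rows of $Q$ with index less than $\zeta_k$. For $Q\in\mathcal U_k$, take $Q'$ from Assumption 2 with $z=\zeta_k$. Proposition 1(b) gives
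$$G_k(s,Q)=G_k(s,Q')=\varphi_k(m_k;s,Q')\ge T_k(m_k;s). \tag{A.1}$$

Fix $P\in\mathcal U$ and let $u_k=J(\pi^*,P;0,k)$. The one-period rewards of $\pi^*$ lie in $[-c,(1-\beta)B]$, so $\Delta=\sup_k(v_k-u_k)^+$ is finite.

At the end of life $k$, the policy has continuation value $m_k'=\beta u_{k+1}-c$ if $m_k>0$, and $m_k'=0$ otherwise. In both cases $m_k'\ge m_k-\beta\Delta$. By (A.1),
$$J(\pi^*,P;s,k)=G_k(s,P_k)+\mathbb E[\beta^{\tau_k}]\,(m_k'-m_k)\ge T_k(m_k;s)-\beta\Delta .$$
Taking $s=0$ gives $\Delta\le\beta\Delta$, so $\Delta=0$. Hence $J(\pi^*,P;s,k)\ge T_k(m_k;s)$ for all $P\in\mathcal U$.

*Upper bound.* Fix $(s,k)$ and $\varepsilon>0$. Since $\mathcal U$ is a product over lives, it contains a kernel $P$ with
$$\varphi_k(m_k;s,P_k)\le T_k(m_k;s)+\varepsilon,\qquad \varphi_l(m_l;0,P_l)\le v_l+\varepsilon\quad(l>k).$$
Let $\Delta'=\sup_{l>k}(V^P(0,l)-v_l)^+<\infty$. Then $m_l^P\le m_l+\beta\Delta'$ for all $l\ge k$. Proposition 1(a) and (c) give $\Delta'\le\varepsilon+\beta\Delta'$, and then
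$$V^P(s,k)\le T_k(m_k;s)+\varepsilon+\beta\Delta'\le T_k(m_k;s)+\frac{\varepsilon}{1-\beta}.$$
The two bounds and the inequality $\sup\inf\le\inf\sup$ prove (a).

(b) From a life $k\le k^*$, neither $\pi^*$ nor the control-limit policy goes beyond life $k^*$, and they agree up to and including that life. If $v_k$ is non-increasing, then so is $m_k$, and the two policies agree everywhere.

(c) Under the hypothesis, the map in (1) preserves non-increasing sequences. Its fixed point is therefore non-increasing, and the two policies again agree everywhere.

If $m_k=0$, then $\beta T_{k+1}(0)\le\beta T_{k+1}(m_{k+1})\le c$. Conversely, suppose $\beta T_{k+1}(0)\le c$. The same then holds for all later indices, so the zero sequence solves (1) from index $k$ on. Uniqueness for this tail system gives $m_k=0$. ∎

### A.3 Proof of Theorem 2

We first describe a construction that is also used in Appendix A.7. Take $c_s=0$, so that $\rho=r$ and $c=c_r$. For some finite $n$, all rewards in lives $k\ge n$ will be $-1$.

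A state has *sojourn* $D\ge1$ if its self-transition probability is $(1-1/D)/\beta$ and its remaining mass goes to one specified worse condition. This is well defined for $\beta$ close to 1. Waiting through such a state earns $D$ times its reward and multiplies later rewards by the expected discount $1-(1-\beta)D$. As $\beta\uparrow1$, this factor tends to 1, uniformly for bounded $D$.

In these instances a control-limit policy loses nothing if $k^*\ge n$ is replaced by $n-1$. Only finitely many such policies therefore matter, and we may take the limit $\beta\uparrow1$ for each separately. A policy that waits forever in a state with reward $-1$ has surplus tending to $-\infty$. For a policy that ends every life it enters, the limiting surplus is at most
$$\big(\text{expected positive reward available in lives }0,\dots,k^*\big)-k^*c. \tag{A.2}$$

Now let $n=k'+1$. Set $r(i,l)=1$ for $i<S$ and $l<n$, and $r=-1$ elsewhere. The kernels are indexed by $x\in[0,1]$:

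- State $(s,k)$ has sojourn $1+xk'c$ and exits to $S$.
- State $(s',k')$ has sojourn $1+3(1-x)k'c$ and exits to $S$.
- If $s>0$, condition 0 moves to $s$ in life $k$. If $s'>0$, it moves to $s'$ in life $k'$.
- Every other row moves to $S$.

The occupation laws are affine in $x$, so the set is occupation-convex.

Apply (A.2) at $x=0$ if $k^*<k'$, and at $x=1$ if $k^*=k'$. In both cases the bound is at most $2n$. Thus $\limsup_{\beta\uparrow1}v_{\rm CL}\le2n$.

Consider the policy that runs each life until condition $S$ and remanufactures until it reaches life $k$. At the end of that life it tosses a fair coin, and either scraps or continues through life $k'$ and then scraps. Its limiting surplus is at least
$$xk'c+\tfrac32(1-x)k'c-\tfrac12(k+k')c\ \ge\ \tfrac12(k'-k)c\ \ge\ \tfrac c2,$$
and the convergence is uniform in $x$. Taking $c>4n/\varepsilon$ and then $\beta$ close to 1 gives $v_{\rm CL}<\varepsilon v^*$.

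If every block lies within one life, a product over blocks satisfies Assumption 2, and Theorem 1 gives (i). If some block contains states from two lives, apply the construction to those states. The resulting set is a product over the blocks, because all other rows are fixed. Hence (i) fails. ∎

### A.4 Proof of Proposition 2

Fix $P$ and omit it from $\eta_k$ and $A_j$. The sequence $\eta_k$ is bounded and non-increasing, and $\varphi_k(\lambda;0,P_k)=\delta+\eta_k$.

(a) Write $V_k=V^P(0,k)$. Since $\lambda>0$ and $c+\lambda=\beta\delta$, we have $(m_k^P-\lambda)^+=\beta(V_{k+1}-\delta)^+$. Proposition 1(a) and (c) give $V_k\le\varphi_k(\lambda;0,P_k)+(m_k^P-\lambda)^+$. Therefore
$$(V_k-\delta)^+\le\eta_k^++\beta(V_{k+1}-\delta)^+ .$$
Iterating and using the boundedness of $V_k$ proves (a).

(b) First, $A_i\ge0$ for every finite $i\le j$. Indeed, if $\eta_i\ge0$, then every term of $A_i$ is nonnegative. If $\eta_i<0$, then all later terms are negative and $A_i\ge A_j\ge\lambda$.

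Let $u_k$ be the surplus of $\pi(\lambda,j)$ from $(0,k)$. Let $b_k=\mathbb E\beta^{\tau_k}\in[0,1]$, where $\tau_k$ is the entry time into $\{i\ge z_k(\lambda)\}$ in life $k$. By Proposition 1(b), $\tau_k$ attains $\varphi_k(\lambda;0,P_k)$. Replacing the terminal reward $\lambda$ by the policy's actual continuation value gives
$$u_k-\delta=\eta_k+\beta b_k(u_{k+1}-\delta)\quad(k<j),\qquad u_j-\delta=\eta_j-b_j\lambda\quad(j<\infty).$$

Put $w_0=1$ and $w_{k+1}=w_kb_k$, a non-increasing nonnegative sequence. For finite $j$, unrolling the recursion and summing by parts gives
$$u_0-\delta=\sum_{k=0}^jw_k\beta^k\eta_k-w_{j+1}\beta^j\lambda=\sum_{i=0}^j(w_i-w_{i+1})A_i+w_{j+1}(A_j-\beta^j\lambda)\ \ge\ 0 .$$
For $j=\infty$ the $u_k$ are bounded, and the same steps give
$$u_0-\delta=\sum_{i\ge0}(w_i-w_{i+1})A_i+\big(\lim_iw_i\big)A_\infty\ge0 .\qquad∎$$

### A.5 Proof of Theorem 3

If $\bar v=0$, the policy $\pi(0,0)$ suffices. Otherwise let $\delta=\bar v/2$ in part (a) and $\delta=2\bar v/(\sqrt H+3)$ in part (b). Since $H\ge1$, in both cases $0<\delta\le\bar v/2$. We find a policy that earns at least $\delta$ under every $P\in\mathcal U$.

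*The case $c\ge\beta\delta$.* The policy $\pi(0,0)$ earns $f_0^P(0)$. If $\beta f_0^P(0)>c$, this exceeds $\delta$. Otherwise $\beta f_k^P(0)\le c$ for all $k$, so the zero sequence solves (1) for the singleton set $\{P\}$. By Proposition 1(c), so does $(m_k^P)$. Uniqueness gives $m_0^P=0$, and hence $f_0^P(0)=V^P(0,0)\ge\bar v\ge\delta$.

From now on let $c<\beta\delta$, and use the notation of Proposition 2. Its part (a) and the definition of $\eta_k^P$ give
$$\sum_{k\ge0}\beta^k(\eta_k^P)^+\ge\bar v-\delta>0,\qquad \eta_k^P\ge-d\qquad(P\in\mathcal U). \tag{A.3}$$
In particular $\eta_0^P>0$. By Proposition 2(b), it suffices to find one $j$ with $A_j^P\ge\lambda$ for all $P$. Put $H_j=\sum_{k\le j}\beta^k$ and $H_{-1}=0$.

*Part (a).* On $I=[0,1/(1-\beta)]$, let $A^P(\cdot)$ be the continuous function with $A^P(0)=0$ and slope $\eta_k^P$ on $[H_{k-1},H_k]$. Then $A^P(H_j)=A_j^P$ for all $j\le\infty$. This function is concave in its argument and affine in $(\mu_k^P)_k$. By (A.3), its maximum is at least $\bar v-\delta=\delta$.

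We use the following case of Fan's (1953) theorem. If $I$ is a compact interval, $Y$ is a convex set, and $F:I\times Y\to\mathbb R$ is continuous and concave in its first argument and affine in its second, then $\max_I\inf_YF=\inf_Y\max_IF$.

Taking $Y$ to be the set of sequences of occupation laws yields $t\in I$ with $A^P(t)\ge\delta$ for all $P$. Let $j\le\infty$ be the least index with $H_j\ge t$. Then $H_j-t\le1$, and every slope is at least $-d$. Hence $A_j^P\ge\delta-d=\lambda$.

*Part (b).* Let $t=H\lambda/(\bar v-\delta)$. Since $\lambda<\delta\le\bar v-\delta$, we have $t<H$. Let $j$ be the least index with $H_j\ge t$. Then $j<n$ and $H_j-1\le t$. Fix $P$, and note that $\eta_k^P=-d<0$ for $k\ge n$.

Suppose $\eta_j^P\ge0$. The weighted average of the non-increasing sequence $(\eta_k^P)^+$ over $k\le j$ is at least its weighted average over $k<n$. By (A.3),
$$A_j^P\ge\frac{H_j}{H}(\bar v-\delta)\ge\lambda .$$

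Suppose instead $\eta_j^P<0$. Then $A_j^P$ contains all the positive terms, and its negative terms have indices in $\{1,\dots,j\}$. By (A.3),
$$A_j^P\ge\bar v-\delta-d(H_j-1)\ge\bar v-\delta-dt .$$
The right-hand side is at least $\lambda$ exactly when $(\bar v-\delta)(\bar v-\delta-\lambda)\ge Hd\lambda$. With $h=\sqrt H\ge1$,
$$\bar v-\delta=\frac{(h+1)\delta}2,\qquad \bar v-\delta-\lambda=\frac{(h-1)\delta}2+d .$$
Since $d+\lambda=\delta$, we have $d\lambda\le\delta^2/4$ and $\lambda\le\delta$. Therefore
$$(\bar v-\delta)(\bar v-\delta-\lambda)=(H-1)\frac{\delta^2}4+\frac{h+1}2\,d\delta\ \ge\ (H-1)d\lambda+d\lambda=Hd\lambda .$$
So $A_j^P\ge\lambda$ in both cases.

Finally, $z_k(\lambda)$ is non-increasing in $k$ because $r(s,k)$ is. ∎

### A.6 Proof of Corollary 1

The inclusion gives $T_k^2\le T_k^1$. Iterating the two monotone contractions (1) from the zero sequence gives $m_k^2\le m_k^1$ for all $k$. All claims follow because $z_k(m)$ is non-increasing in $m$. ∎

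### A.7 Proof of Theorem 4

We use the conventions of Appendix A.3 with $S=2$. Rewards that are not specified equal $-1$, and rows that are not specified move to condition 2.

(a) Fix an integer $L\ge2$, and let $c=1$ and $n=L^2+1$. Set $r(0,k)=1$ for $k<n$ and $r(1,0)=(1-\beta)L$, which is at most 1 for $\beta$ close to 1. The kernels are indexed by $x\in[0,1]$:

- In life 0, condition 0 has sojourn $2+(L-2)x$ and exits to condition 1, which is absorbing in that life.
- In later lives, condition 0 has sojourn $2-x$ and exits to condition 2.

The rows increase stochastically in $s$ and $k$, and the occupation laws are affine in $x$.

A control-limit policy with $\zeta_0\ge2$ never leaves life 0, and its surplus at $x=0$ tends to $L+2$. If $\zeta_0\le1$, then (A.2) at $x=1$ bounds its limiting surplus by $L+k^*-k^*=L$. Thus $\limsup_{\beta\uparrow1}v_{\rm CL}\le L+2$.

Now consider the policy that waits in condition 0 and randomizes once, on reaching $(1,0)$. With probability $1-1/L$ it waits there forever. With probability $1/L$ it runs all $L^2$ remaining productive lives, each until condition 2, and then scraps. Its surplus converges, uniformly in $x$, to
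$$2+(L-2)x+\Big(1-\frac1L\Big)L+\frac1L\,L^2(1-x)=2L+1-2x\ \ge\ 2L-1 .$$
The ratio $(L+2)/(2L-1)$ tends to $1/2$. Taking $L$ large and then $\beta$ close to 1 proves (a).

(b) Let $c=1/\sqrt n$ and $g=c+(1-c)/n$, and set $r(0,k)=1/n^2$ for $k<n$. There are two kernels:

- Under $P^1$, condition 0 exits to condition 2. Its sojourn is $n^2$ in life 0 and 1 in later lives.
- Under $P^2$, condition 0 exits to condition 1. Its sojourn is $gn^2\ge1$ in every life.

Again the rows increase stochastically in $s$ and $k$.

Consider the policy that waits in condition 0, remanufactures in condition 1 if $k<n-1$, and otherwise scraps. Its limiting surplus is 1 under $P^1$ and $ng-(n-1)c=1$ under $P^2$. Hence $\liminf_{\beta\uparrow1}v^*\ge1$.

Take a control-limit policy with last life $j\le n-1$. If $j+1\le\sqrt n$, then (A.2) under $P^2$ bounds its limiting surplus by
$$(j+1)g-jc=c+\frac{(j+1)(1-c)}n\le\frac2{\sqrt n}-\frac1n .$$
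If $j+1>\sqrt n$, then (A.2) under $P^1$ bounds it by
$$1+\frac j{n^2}-jc<\frac1{\sqrt n}+\frac1n .$$
For $n\ge2$, both bounds are strictly less than $2/\sqrt n$. Thus $v_{\rm CL}<2v^*/\sqrt n$ for all $\beta$ close enough to 1. Since $H\le n$ and $H\to n$ as $\beta\uparrow1$, this proves (b). ∎
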